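# Gaussian Embeddings Disentangle Independent Factors: A Sharp Threshold for JEPAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) still lacks a general description of the representations its objectives select. LeJEPA and SPHERE-JEPA prescribe the law of the embeddings, but a law does not say where the factors of variation are placed. Existing recovery guarantees for these objectives require the latent variables to follow the target law already, and use only its covariance.

We characterize the global optima of alignment under a Gaussian constraint when the data is an unknown nonlinear mixture of independent factors. The factors may be discrete or continuous, with arbitrary laws and unrelated timescales. Let $\rho_1,\rho_2$ be the two largest maximal correlations of the factors across views. If $\rho_1+\rho_2<1$ and the embedding is wide enough, **every optimum splits into orthogonal blocks, one per factor, and each factor is recovered exactly from its own block**. The threshold is sharp: whenever $\rho_1+\rho_2>1$, two binary factors already give entangled optima.

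As consequences, we obtain error-free linear probes for discrete factors, recovery of non-Gaussian scalar sources, and linear identifiability of Gaussian worlds with any spread of timescales. Whitening can discard all but logarithmically many factors. For the spherical target in dimension $d$, we bound the interaction between factors by $O(1/d)$.

## 1 Introduction

Joint-embedding predictive architectures (JEPAs) bring the embeddings of related views together, while a regularizer prevents collapse. LeJEPA [1] regularizes toward an isotropic Gaussian. Nicollier et al. [2] argue for the uniform law on the hypersphere and build SPHERE-JEPA on that choice. Both works compare embedding laws through the worst-case bias of a probe, for tasks defined on the embedding space.

Downstream tasks, however, concern the factors that generated the data. Two encoders can have the same embedding law while one exposes every factor and the other loses most of them. To evaluate a target law, we need to know which encoder it selects.

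This is known in special cases. Klindt et al. [3] prove linear recovery of Gaussian latents with a common timescale. Nicollier et al. [4] extend this to certain manifolds when the target equals the latent law. In both cases the desired encoder is already optimal among all whitened encoders. These results leave open what full distribution matching adds to whitening, and what it does when the latent law is unknown.

We answer both questions for independent factors. The Gaussian constraint makes features that combine several factors more costly than features of a single factor. Below an explicit threshold on the correlation between views, this cost always exceeds the gain, and the problem splits exactly into one problem per factor.

**Contributions.** *(i)* We characterize the optima of Gaussian-constrained alignment for independent factors, and prove that $\rho_1+\rho_2=1$ is the sharp threshold for guaranteed disentanglement. *(ii)* To do so, we prove a subadditivity inequality for Gaussian processes indexed by a product space. *(iii)* We derive recovery theorems for discrete, non-Gaussian and multi-timescale Gaussian factors, also with a learned predictor. *(iv)* We quantify how much of the conclusion survives for SPHERE-JEPA.

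**Organization.** Section 2 fixes the model and Section 3 discusses earlier work. Section 4 states the main theorem, Section 5 gives its consequences, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Notation and Setup

We write $\gamma$ for the standard Gaussian measure or its density, $G$ for a standard Gaussian vector, and $\Phi$ for the normal distribution function.

**Factors and views.** The latent state is $S=(S_1,\dots,S_m)$, with $m\ge2$. Each factor $S_i$ is nonconstant and has law $\mu_i$ on a standard Borel space. A positive pair $(S,S')$ consists of independent pairs $(S_i,S_i')$, with $S_i'\sim\mu_i$.

The two views are $\Xi(S,N)$ and $\Xi(S',N')$. Here $\Xi$ is an unknown injective measurable map. The nuisance variables $N,N'$ are uniform on $[0,1]$, and independent of each other and of $(S,S')$.

Define $(T_iu)(s)=\mathbb E[u(S_i')\mid S_i=s]$ on $L^2(\mu_i)$, and let $T=\bigotimes_iT_i$. We assume:

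- **(A1)** $T_i$ is self-adjoint and positive semidefinite, with finite trace.
- **(A2)** The functions $T_iu$ generate the $\sigma$-algebra of $S_i$, up to null sets.

Symmetry and positivity hold for two independent augmentations of one sample, and for two frames of a reversible continuous-time Markov process. Assumption (A2) excludes states that positive pairs cannot tell apart. It holds if $T_i$ is injective, or if distinct states have distinct transition laws.

The *maximal correlation* $\rho_i$ is the norm of $T_i$ on mean-zero functions. We order the factors so that $\rho_1\ge\dots\ge\rho_m$, and set
$$\theta=\rho_1+\rho_2 .$$

**Encoder and objective.** Encoders are arbitrary measurable maps, so the embeddings are $H=h(S,N)$ and $H'=h(S',N')$. Because of $N$, every coupling of $S$ with a given embedding law is realized by some encoder.

As in [3, 4], we model the regularizer as an exact constraint. An encoder is *Gaussian of width $d$* if $H\sim\mathcal N(0,I_d)$. Its invariance loss is $\mathbb E\|H-H'\|^2=2d-2\mathcal A(H)$, where
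$$\mathcal A(H)=\sum_a\mathbb E[H_aH_a']=\langle g,Tg\rangle,\qquad g=\mathbb E[H\mid S].$$
It is *optimal* if it maximizes the alignment $\mathcal A$ at its width. We also allow $d=\infty$. Then $H$ is a sequence of independent standard normals and $\mathbb R^d$ stands for $\ell^2$.

**Interactions and capacities.** Let $g=\sum_{A\subseteq[m]}g_A$ be the Hoeffding decomposition: $g_A$ depends only on $(S_i)_{i\in A}$ and has mean zero in each of these variables. The operator $T$ preserves this orthogonal decomposition. With $\mathcal A_A=\langle g_A,Tg_A\rangle\ge0$,
$$\mathcal A=\sum_i\mathcal A_i+\mathcal A_{\rm int},\qquad \mathcal A_{\rm int}=\sum_{|A|\ge2}\mathcal A_A .$$

The *capacity* $C_i$ is the supremum of the alignment over Gaussian encoders of the single factor $S_i$, of any width. Thus $\mathcal A_i\le C_i$. We set $C=\sum_iC_i$.

**Disentanglement.** For a closed subspace $V$, let $H_V$ denote the coordinates of $H$ in an orthonormal basis of $V$. An embedding is *disentangled* if there is an orthogonal decomposition
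$$\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_m$$
such that the blocks $H_{V_0},\dots,H_{V_m}$ are independent and each $S_i$ is almost surely a function of $H_{V_i}$. Block $i$ then carries all of factor $i$ and no information about the others. Block $0$ is pure nuisance.

## 3 Related Work

### 3.1 Identifiability of JEPAs

Under whitening, alignment selects the leading eigenfunctions of $T$. For independent factors these include products and higher harmonics of the slow factors, which displace the fast ones. Sprekeler et al. [5] analyze this obstruction and remove the unwanted features sequentially.

The same obstruction limits the spectral proofs in [3, 4]. For Gaussian latents with unequal correlations and $d=m$, that argument requires $\rho_1^2<\rho_m$. The closest work to ours is [6]. It keeps this regime for global optimality, and obtains a larger regime of *local* stability from second variations along Gaussian-preserving deformations. To our knowledge, no global recovery guarantee for LeJEPA was known beyond the whitening regime.

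### 3.2 Nonlinear ICA and Maximal Correlation

Hyvärinen and Morioka [7] identify independent stationary sources with a contrastive loss whose discriminator is a sum over coordinates. The objective studied here is rotation invariant and has no such built-in factorization. Painsky and Tishby [8] study correlation maximization under Gaussian marginals. Witsenhausen [9] showed that unconstrained maximal correlation tensorizes as a maximum. Proposition 4.3 gives an additive rule under the Gaussian constraint.

### 3.3 Gaussian Processes and Optimal Transport

The functional $\mathcal I$ of Section 4 goes back to Fernique [10]. We use its concavity in the Gram matrix, an idea that appears in recent work on multi-bubble inequalities. Gram concavity for the spherical measure is proved in [11]. Han [12] uses second variations of optimal transport to extend Gaussian isoperimetry to maps with a prescribed law. The underlying second-order estimate is closely related to the stability of flat Gaussian partitions, due to Milman and Xu [13].

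We claim no novelty for this concavity, and prove it in Appendix A to keep the paper self-contained. Our contribution starts with its use on product spaces.

## 4 Optimal Representations of Independent Factors

We first treat one factor, then bound what an encoder can gain by combining factors.

**Proposition 4.1 (One factor).** *The capacity $C_i$ is finite. It is attained at a least width $d_i\le\operatorname{rank}T_i-1$, possibly infinite. For every Gaussian encoder attaining it, $S_i$ is almost surely a function of the embedding.*

**Correlation with a Gaussian.** For a square-integrable function $f$ of $S$ with values in a Hilbert space, define
$$\mathcal I(f)=\sup\ \mathbb E\langle G,\Pi f(S)\rangle .$$
The supremum is over finite-rank orthogonal projections $\Pi$ and over all couplings of $S$ with a standard Gaussian $G$ on the range of $\Pi$. In finite dimension one can take $\Pi=I$.

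For $\mathbb R^d$-valued $f$, let $f^{(i)}$ be the map $s_i\mapsto f(s_i,\cdot)$. It is a function of the single factor $S_i$, with values in $L^2(\bigotimes_{j\ne i}\mu_j;\mathbb R^d)$.

**Proposition 4.2 (Subadditivity).** *For independent $S_1,\dots,S_m$, finite $d$, and every square-integrable $\mathbb R^d$-valued $f$,*
$$\mathcal I(f)\le\sum_{i=1}^m\mathcal I(f^{(i)}).$$

This plays the role for $\mathcal I$ that the Efron–Stein inequality plays for the variance. Applying it to $f=Tg$ gives the following bound.

**Proposition 4.3 (Cost of interactions).** *If $\theta\le1$, every Gaussian encoder, of any width, satisfies*
$$\mathcal A+(1-\theta)\,\mathcal A_{\rm int}\le C. \tag{1}$$

Together with an analysis of the equality case, these propositions yield the main result.

**Theorem 4.4 (Sharp disentanglement threshold).**

*(a) Suppose $\rho_1+\rho_2<1$ and $d\ge\sum_id_i$. The maximal alignment is $C$. A Gaussian encoder is optimal if and only if it is disentangled and each block $H_{V_i}$ attains the capacity of $S_i$.*

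*(b) Let $\rho_1,\rho_2\in(0,1)$ satisfy $\rho_1+\rho_2>1$. For two uniform binary factors with these correlations, and every $d\ge3$, some Gaussian encoder has strictly larger alignment than all disentangled Gaussian encoders.*

The threshold does not depend on the number of factors, their laws, or how weakly correlated the fastest factor is. For temporal pairs, it is enough that the lag exceed the half-life of the slowest factor.

Inequality (1) also covers approximate optima. If $\theta<1$ and $\mathcal A\ge C-\varepsilon$, then
$$\mathcal A_{\rm int}\le\frac{\varepsilon}{1-\theta},\qquad \sum_i(C_i-\mathcal A_i)\le\frac{2\varepsilon}{1-\theta}.$$

## 5 Consequences for LeJEPA and SPHERE-JEPA

In this section $d$ is finite.

### 5.1 Linear Probes for Discrete Factors

**Corollary 5.1.** *Suppose $S_i$ takes $q_i$ values, $\theta<1$, and $d\ge\sum_i(q_i-1)$. For every optimal Gaussian encoder there are vectors $p_{i,s}\in V_i$ and offsets $w_{i,s}$ such that, almost surely,*
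$$S_i=\arg\max_s\ \bigl(\langle p_{i,s},H\rangle+w_{i,s}\bigr)\qquad\text{for all }i.$$

Every factor therefore has an error-free linear probe, and the probes of different factors use orthogonal directions.

**Comparison with whitening.** Take $m$ uniform signs, $d=m$, and $k=\lceil\log_2(m+1)\rceil$. Give $k$ signs correlation $\rho<1/2$, and the others correlations in $(0,\rho^k)$.

The $2^k-1\ge d$ nonempty products of slow signs have eigenvalues at least $\rho^k$. Every other nonconstant eigenfunction has a smaller eigenvalue. By Ky Fan's principle, every optimal centered, whitened encoder is a function of the $k$ slow signs alone. Raising all correlations to a common power does not change this. The Gaussian constraint recovers all $m$ signs.

### 5.2 Non-Gaussian Scalar Sources

Let $S_i$ have a continuous positive density on a compact interval, with distribution function $F_i$. Call it *supermodular* if $(S_i,S_i')$ has a $C^2$ density $t_i$ relative to $\mu_i\otimes\mu_i$, with $\partial_x\partial_yt_i>0$ in the interior.

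**Corollary 5.2.** *Suppose all factors are supermodular, $\theta<1$, and $d=m$. The optimal Gaussian encoders are exactly*
$$H=Q\,\bigl(\Phi^{-1}(F_1(S_1)),\dots,\Phi^{-1}(F_m(S_m))\bigr),\qquad Q\in O(m).$$
*A reflected Langevin diffusion with a smooth potential on a compact interval is supermodular at all sufficiently large lags. For reflected Brownian motion, $\rho_i\le1/3$ suffices.*

Thus LeJEPA undoes the nonlinear mixing without knowing the source laws. Only a rotation and an increasing change of each coordinate remain.

### 5.3 Gaussian Worlds with Many Timescales

Let $(S_i,S_i')$ be standard Gaussian pairs with correlations $\rho_i\in(0,1)$. Here we can also treat widths below the number of factors. Set $\rho_{m+1}=0$ and $S_{\le d}=(S_1,\dots,S_d)$.

**Theorem 5.3.** *Let $d\le m$ and $\Lambda=\rho_1+\dots+\rho_d$.*

*(a) Suppose that*
$$\kappa=\min\Bigl\{\tfrac12\bigl(\rho_d-\rho_1(2\rho_1-1)_+\bigr),\ \rho_d-\rho_{d+1}\Bigr\}>0 .$$
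*Then every Gaussian encoder of width $d$ satisfies*
$$\min_{Q\in O(d)}\mathbb E\|H-QS_{\le d}\|^2\le\frac{2(\Lambda-\mathcal A(H))}{\kappa}.$$
*In particular, the optimal encoders are exactly the maps $QS_{\le d}$.*

*(b) If $\rho_d<\rho_1(2\rho_1-1)/(2-\rho_1)$, no linear encoder is optimal.*

For $d=m$, linear identifiability therefore holds for every choice of $\rho_2,\dots,\rho_m$ if and only if $\rho_1\le1/2$. Part (b) is a second-variation computation of the kind carried out in [6]. The global statement (a) is the new part.

### 5.4 Learned Predictors

With a predictor, reversibility is unnecessary.

**Corollary 5.4.** *Replace (A1)–(A2) by the assumption that each $T_i$ is injective and Hilbert–Schmidt. Define $d_i$ using $T_i^*T_i$. If $\rho_1^2+\rho_2^2<1$ and $d\ge\sum_id_i$, then every Gaussian encoder minimizing $\inf_\pi\mathbb E\|H'-\pi(H)\|^2$, with $\pi$ an arbitrary measurable predictor, is disentangled.*

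### 5.5 The Spherical Target

By Maxwell's theorem, a rotation-invariant law with two independent nontrivial orthogonal blocks is Gaussian. No other rotation-invariant target can therefore be exactly disentangled. The sphere comes close in terms of alignment.

**Theorem 5.5.** *Suppose $\theta<1$ and $d\ge\sum_id_i$, and set $\Gamma=d^{-1}\sum_i\rho_id_i^{3/2}$. Every encoder maximizing $\mathcal A$ subject to $H\sim\operatorname{Unif}(\sqrt d\,\mathbb S^{d-1})$ satisfies*
$$\mathcal A_{\rm int}\le\frac{7\,\Gamma}{1-\theta},\qquad \sum_i|C_i-\mathcal A_i|\le\frac{16\,\Gamma}{1-\theta}.$$

For binary or supermodular factors, $\Gamma\le m/d$. At fixed $\theta$, the total error stays bounded however many factors there are, and it vanishes as $d/m\to\infty$.

## 6 Conclusion

Below the sharp threshold $\rho_1+\rho_2=1$, Gaussian distribution matching places independent factors in orthogonal subspaces and loses none of them. Whitening has no such guarantee, and the spherical target has an approximate one.

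The results concern global optima of the population objective under exact distribution matching. They do not address training dynamics, finite samples or dependent factors. General continuous factors may require infinite width, and Theorem 5.5 controls alignment rather than orthogonality of blocks. For Gaussian worlds with $\rho_1>1/2$, the region between the two conditions of Theorem 5.3 remains open.

## References

1. R. Balestriero, Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.
2. L. Nicollier, M. Dunitz, M. Pic, P. Musé, E. Meinhardt-Llopis, G. Facciolo. SPHERE-JEPA: Spherical prediction with homogeneous embeddings. arXiv:2605.26900.
3. D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.
4. L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.
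5. H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR*, 2014.
6. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874.
7. A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.
8. A. Painsky, N. Tishby. Gaussian lower bound for the information bottleneck limit. *JMLR*, 2018.
9. H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.
10. X. Fernique. Évaluations de processus gaussiens composés. *Probability in Banach Spaces*, 1976.
11. The critical case of the spherical and Euclidean multi-bubble inequalities. arXiv:2612.13811.
12. B.-X. Han. Synthetic geometry of measure-valued maps. arXiv:2612.50625.
13. E. Milman, B. Xu. Standard bubbles (and other Möbius-flat partitions) on model spaces are stable. arXiv:2504.11185.
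14. C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
15. L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
16. Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.*, 1997.
17. A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.

## A Proofs: Concavity in the Gram Matrix

### A.1 Finite Configurations

Fix positive masses $v_1,\dots,v_q$ summing to one. View points $p_1,\dots,p_q\in\mathbb R^n$ as a function $p$ of a label with law $v$. For $w\in\mathbb R^q$, set
$$\varphi(x)=\max_j\bigl(\langle p_j,x\rangle+w_j\bigr),\qquad \psi_p(w)=\mathbb E\,\varphi(G).$$
Kantorovich duality [14, Theorem 5.10] gives
$$\mathcal I(p)=\min_w\ \{\psi_p(w)-w\cdot v\}. \tag{2}$$
For a minimizing $w$, the label in any optimal coupling almost surely attains the maximum in $\varphi(G)$. By (2), $\mathcal I(p)$ depends only on the Gram matrix $K$ of the points, and we also write $\mathcal I(K)$. Taking for $p_j$ the rows of $K^{1/2}$ shows that $\mathcal I$ is continuous in $K$.

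Call $p$ *regular* if its points are distinct and no three are collinear. Let $\Omega_j$ be the cell where $j$ attains the maximum. Let $\nu_{jk}$ be Gaussian surface measure on $\Omega_j\cap\Omega_k$ divided by $|p_j-p_k|$, and let $W_{jk}$ be its total mass.

We have $\partial_j\psi_p=\gamma(\Omega_j)$, so $w$ minimizes (2) exactly when the cells have masses $v$. The walls of one cell have pairwise nonparallel normals. Moving a wall changes the mass of the cell at a rate equal to the Gaussian area of that face, and this area is continuous in $w$. Hence $\psi_p$ is $C^2$, with bounded Hessian
$$y^\top\nabla^2\psi_p\,y=\sum_{j<k}W_{jk}(y_j-y_k)^2 .$$

For vectors $a_1,\dots,a_q$ in any Euclidean space, put $\mathcal E_p(a)=\sum_{j<k}W_{jk}|a_j-a_k|^2$ and $Y_j=\langle a_j,G'\rangle$, with $G'$ standard Gaussian. Taylor's formula and dominated convergence give
$$\mathbb E\,\psi_p(w+\varepsilon Y)=\psi_p(w)+\tfrac12\varepsilon^2\mathcal E_p(a)+o(\varepsilon^2). \tag{3}$$

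Finally, $\nabla\varphi=p_j$ on $\Omega_j$, so the distributional Hessian of $\varphi$ satisfies
$$\gamma\,\nabla^2\varphi=\sum_{j<k}(p_j-p_k)(p_j-p_k)^\top\nu_{jk}. \tag{4}$$
For a minimizing $w$, Gaussian integration by parts then gives
$$\mathcal I(p)=\mathbb E\langle G,\nabla\varphi(G)\rangle=\mathcal E_p(p). \tag{5}$$

### A.2 A Weighted Estimate

Let $\delta_b=x_b-\partial_b$ be the adjoint of $\partial_b$ in $L^2(\gamma)$. For an antisymmetric matrix field $\omega$, set $(\delta\omega)_a=\sum_b\delta_b\omega_{ab}$. For a vector field $u$, set $(\nabla u)_{ab}=\partial_bu_a$.

Given a positive definite matrix field $B$, write $\langle M,M'\rangle_B=\int\operatorname{tr}(M^\top BM')\,d\gamma$, for vector or matrix fields.

**Lemma A.1.** *Let $B$ be the Hessian of a smooth function, with $c_0I\preceq B\preceq c_1I$ and $c_0>0$. For every linear field $u$ and every antisymmetric $\omega\in C_c^\infty$,*
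$$|\langle u,\delta\omega\rangle_B|\le\|\nabla u\|_B\,\|\delta\omega\|_B .$$

*Proof.* We follow the scheme of Hörmander's $L^2$ method [15].

*Step 1: a Bochner identity.* The tensor $\partial_bB_{ac}$ is fully symmetric, so it vanishes when two of its indices are contracted with an antisymmetric matrix. Integration by parts therefore gives, for all smooth $u$,
$$\langle u,\delta\omega\rangle_B=\langle\nabla u,\omega\rangle_B. \tag{6}$$
Take $u=\delta\omega$, use $\partial_b\delta_e=\delta_e\partial_b+\mathbf 1_{b=e}$, and integrate by parts again:
$$\|\delta\omega\|_B^2=\|\omega\|_B^2+\int\sum_{a,b,c,e}B_{ac}\,\partial_e\omega_{ab}\,\partial_b\omega_{ce}\,d\gamma. \tag{7}$$

At a given point, rotate coordinates so that $B=\operatorname{diag}(s_a)$. The terms with $b=e$ are nonnegative. Each triple of distinct indices $a,b,c$ contributes $-2\beta$, where
$$\beta=s_ay_by_c+s_by_cy_a+s_cy_ay_b,\qquad (y_a,y_b,y_c)=(\partial_a\omega_{bc},\partial_b\omega_{ca},\partial_c\omega_{ab}).$$
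All other terms vanish.

Let $\mathcal D\omega$ be the exterior derivative of the two-form $B\omega+\omega B$. The derivatives of $B$ cancel in the cyclic sum by symmetry, so its $abc$ component is
$$\ell=(s_b+s_c)y_a+(s_c+s_a)y_b+(s_a+s_b)y_c .$$
The polynomial
$$\sum_{\rm cyc}s_a(y_b-t)(y_c-t)=(s_a+s_b+s_c)t^2-\ell t+\beta$$
is nonpositive at the median of $y_a,y_b,y_c$. Its discriminant is therefore nonnegative, which gives $2\beta\le\ell^2/(6c_0)$. By (7),
$$\|\omega\|_B^2\le\|\delta\omega\|_B^2+(6c_0)^{-1}\|\mathcal D\omega\|_{L^2(\gamma)}^2. \tag{8}$$

Inequality (8) extends to all antisymmetric $\omega\in L^2(\gamma)$ whose distributional $\delta\omega$ and $\mathcal D\omega$ lie in $L^2(\gamma)$. First multiply by cutoffs $\chi(x/R)$; the commutators are $O(|\omega|/R)$ because $B$ is bounded. Then mollify. By Friedrichs' lemma, mollifications of a compactly supported field converge in the graph norm of any first-order operator with smooth coefficients.

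*Step 2: projection.* Let $\mathcal K$ be the closed space of antisymmetric $L^2(\gamma)$ fields annihilated by $\mathcal D$. Let $\omega_1$ be the $B$-orthogonal projection of $\omega$ onto $\mathcal K$.

For smooth $u$ with bounded gradient, let $\alpha$ be the pointwise $B$-orthogonal projection of $\nabla u$ onto antisymmetric matrices. Then $B(\nabla u-\alpha)$ is symmetric, so
$$B\alpha+\alpha B=B\nabla u-\nabla u^\top B=\nabla(Bu)-\nabla(Bu)^\top .$$
This two-form is exact, so $\alpha\in\mathcal K$. Hence
$$\langle\nabla u,\omega_1\rangle_B=\langle\alpha,\omega_1\rangle_B=\langle\alpha,\omega\rangle_B=\langle\nabla u,\omega\rangle_B=\langle u,\delta\omega\rangle_B. \tag{9}$$

For $u\in C_c^\infty$, identity (9) says that $\delta\omega_1=\delta\omega$ as distributions. Then (8) gives $\|\omega_1\|_B\le\|\delta\omega\|_B$. Applying (9) to a linear $u$, with Cauchy–Schwarz, proves the lemma. ∎

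### A.3 Concavity and the Tangent Inequality

**Lemma A.2.** *The function $K\mapsto\mathcal I(K)$ is concave on positive semidefinite matrices. If $p$ is regular and $w$ minimizes (2), then every configuration $a$ satisfies*
$$\mathcal I(a)\le\tfrac12\mathcal I(p)+\tfrac12\mathcal E_p(a). \tag{10}$$

*Proof.* By continuity, it suffices to prove concavity for $K\succ0$. Write $K=PP^\top$, with $P$ invertible and rows $p_j$.

For such $K$, $\psi$ is smooth in $(K,w)$ and all $W_{jk}$ are positive. By the implicit function theorem, the minimizer in (2) with $\sum_jw_j=0$ is smooth in $K$. So $\mathcal I$ is smooth, and the heat equation gives $\nabla_K\mathcal I=\frac12\nabla_w^2\psi_p$.

For symmetric $D$, let $F(\varepsilon)=\mathcal I(P(I+\varepsilon D)^2P^\top)$. The chain rule gives
$$F''(0)=4\,\nabla_K^2\mathcal I[PDP^\top,PDP^\top]+\mathcal E_p(Dp).$$
We must show that $F''(0)\le\mathcal E_p(Dp)$.

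For a vector field $u$, define $Ru=(\langle p_j-p_k,u\rangle)_{j<k}$, an element of $\bigoplus_{j<k}L^2(\nu_{jk})$. Let $u(x)=Dx$ and $b\in\mathbb R^q$. Using the offsets $w+\varepsilon Pb$ in (2),
$$F(\varepsilon)\le\mathbb E\,\varphi\bigl(G+\varepsilon(DG+b)\bigr)-(w+\varepsilon Pb)\cdot v,$$
with equality at $\varepsilon=0$. Comparing second derivatives and using (4),
$$F''(0)\le\|R(u+b)\|^2. \tag{11}$$

To justify the differentiation, let $\varphi_\eta$ be a mollification of $\varphi$ at scale $\eta$, plus $\eta|x|^2/2$. The second-derivative formula is immediate for $\varphi_\eta$. It passes to the limit once the derivatives are placed on the Gaussian density.

Apply Lemma A.1 with $B=\nabla^2\varphi_\eta$ and take the same limit. For every antisymmetric $\omega\in C_c^\infty$, we get
$$|\langle Ru,R\delta\omega\rangle|\le\mathcal E_p(Dp)^{1/2}\,\|R\delta\omega\|. \tag{12}$$

Let $\mathcal W$ be the closure of the set of all $R\delta\omega$, and let $\xi\perp\mathcal W$. Consider the vector measure
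$$\mathsf m=\gamma^{-1}\sum_{j<k}\xi_{jk}(p_j-p_k)\nu_{jk}.$$
Orthogonality says that $\sum_{a,b}\int\partial_b(\gamma\omega_{ab})\,d\mathsf m_a=0$ for all $\omega$. So $\mathsf m$ is curl-free, and $\mathsf m=\nabla\chi$ for some $\chi\in BV_{\rm loc}$. This function equals a constant $\chi_j$ inside each cell. Hence $\xi_{jk}=\chi_j-\chi_k$, which means that $\xi=Rb$ for the constant field $b=P^{-1}(\chi_j)_j$.

We can therefore choose $b$ so that $R(u+b)$ is the projection of $Ru$ onto $\mathcal W$. By (12), its squared norm is at most $\mathcal E_p(Dp)$. With (11), this proves concavity.

For (10), consider the points $(\sqrt{1-t}\,p_j,\sqrt t\,a_j)$ and put $\varepsilon^2=t/(1-t)$. Concavity, (2) and (3) give
$$(1-t)\mathcal I(p)+t\,\mathcal I(a)\le\sqrt{1-t}\,\Bigl(\mathcal I(p)+\tfrac12\varepsilon^2\mathcal E_p(a)+o(\varepsilon^2)\Bigr).$$
Compare the terms of order $t$. ∎

## B Proofs: Disentanglement

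### B.1 Proof of Proposition 4.2

First suppose that each factor takes finitely many values, all with positive mass. For $\eta>0$, set
$$p^i_s=\bigl(f^{(i)}(s),\ \eta e_s\bigr),$$
where the $e_s$ are new orthonormal vectors. For each $i$, these points are linearly independent. Let $w^i$ be minimizing offsets and $W^i_{ss'}$ the corresponding weights.

On the product alphabet, define
$$p_s=(p^1_{s_1},\dots,p^m_{s_m}),\qquad w_s=\sum_iw^i_{s_i}.$$
The $p_s$ are the vertices of a product of simplices, so $p$ is regular. Its cells are products of one-factor cells and have the product masses. Hence $w$ is minimizing and $\mathcal I(p)=\sum_i\mathcal I(p^i)$.

If $s$ and $s'$ differ in two or more coordinates, their cells meet in codimension at least two, so $W_{ss'}=0$. If they differ only in coordinate $i$, then $W_{ss'}=W^i_{s_is_i'}\prod_{j\ne i}\mu_j(s_j)$. Therefore, by (5),
$$\mathcal E_p(f)=\sum_i\sum_{s_i<s_i'}W^i_{s_is_i'}\bigl\|f^{(i)}(s_i)-f^{(i)}(s_i')\bigr\|^2\le\sum_i\mathcal E_{p^i}(p^i)=\sum_i\mathcal I(p^i).$$
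Now (10) gives $\mathcal I(f)\le\sum_i\mathcal I(p^i)$. Let $\eta\to0$.

For general factors, choose finite $\sigma$-algebras $\mathcal F_i^n$ increasing to the $\sigma$-algebra of $S_i$. Let $f_n=\mathbb E[f\mid\bigotimes_i\mathcal F_i^n]$. Then
$$|\mathcal I(f)-\mathcal I(f_n)|\le\sqrt d\,\|f-f_n\|_2\to0 .$$

Moreover, $f_n^{(i)}=\mathbb E[\Pi_nf^{(i)}\mid\mathcal F_i^n]$ for a finite-rank orthogonal projection $\Pi_n$. A coupling of a Gaussian with the atom of $\mathcal F_i^n$ extends to $S_i$, by drawing $S_i$ from its conditional law within the atom. Hence $\mathcal I(f_n^{(i)})\le\mathcal I(f^{(i)})$, and the finite case gives the result. ∎

### B.2 Proof of Proposition 4.3

By monotone convergence, we may assume that $d$ is finite. Put $f=Tg$. Then $\mathcal A=\mathbb E\langle H,f(S)\rangle\le\mathcal I(f)$.

Write $f=T_i^{1/2}u_i$, where $u_i=T_i^{1/2}\prod_{j\ne i}T_j\,g$. Let $\bar u_i$ be $u_i$ minus its average over $S_i$.

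Take any projection $\Pi$ and coupling $(S_i,G)$ in the definition of $\mathcal I(f^{(i)})$, and put $\tilde g=\mathbb E[G\mid S_i]$. This function has mean zero, and $\|T_i^{1/2}\tilde g\|^2\le C_i$ by the definition of capacity. So
$$\mathbb E\langle G,\Pi f^{(i)}\rangle=\langle T_i^{1/2}\tilde g,\Pi\bar u_i^{(i)}\rangle\le\tfrac12C_i+\tfrac12\|\bar u_i\|^2 .$$

The $T_j$ commute, and $0\preceq T_j\preceq\rho_jI$ on Hoeffding components containing $j$. Hence
$$\|\bar u_i\|^2=\sum_{A\ni i}\Bigl\langle g_A,\,T\prod_{j\in A\setminus\{i\}}T_j\,g_A\Bigr\rangle\le\sum_{A\ni i}\mathcal A_A\prod_{j\in A\setminus\{i\}}\rho_j .$$
Proposition 4.2 now gives
$$2\mathcal A\le C+\sum_A\theta_A\mathcal A_A,\qquad \theta_A=\sum_{i\in A}\ \prod_{j\in A\setminus\{i\}}\rho_j .$$

For singletons, $\theta_A=1$. For $i\in A$ and $k\notin A$,
$$\theta_{A\cup\{k\}}=\rho_k\theta_A+\prod_{j\in A}\rho_j\le(\rho_k+\rho_i)\theta_A\le\theta\,\theta_A .$$
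Since $\theta\le1$, it follows that $\theta_A\le\theta$ whenever $|A|\ge2$. Thus $2\mathcal A\le C+\mathcal A-(1-\theta)\mathcal A_{\rm int}$, which is (1). ∎

### B.3 Proof of Proposition 4.1

In this subsection there is one factor, and we drop the index $i$.

**Existence.** Let $e_k$ be orthonormal mean-zero eigenfunctions of $T$ for its positive eigenvalues $\lambda_k$. Put $m_k=\mathbb E[e_k(S)H]$. By Bessel's inequality $|m_k|\le1$, so
$$\mathcal A=\sum_k\lambda_k|m_k|^2\le\sum_k\lambda_k<\infty .$$

Take a maximizing sequence of encoders of finite widths. Rotate each so that $m_k$ is supported on the first $k$ coordinates, for all $k$. Then pad or truncate it to width $\operatorname{rank}T-1$. These operations do not change $\mathcal A$.

The couplings of $\mu$ with the Gaussian law of this width form a weakly compact set. Each entry $m_{k,a}$ is continuous on this set, because the marginals are fixed and bounded continuous functions are dense in $L^2$. By dominated convergence, $\sum_k\lambda_k\sum_{a\le k}m_{k,a}^2$ is continuous too. Any limit point of the sequence therefore attains $C$.

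The last claim of Proposition 4.1 follows from parts (i) and (iii) of the next lemma.

**Lemma B.1.** *Let $(S,H)$ attain $C$ at width $d\le\infty$. Put $g=\mathbb E[H\mid S]$ and $f=Tg$. Then $\mathbb E|f(S)|^2<\infty$, and:*

*(i) $f(S)=F(H)$ almost surely, for a measurable $F$;*

*(ii) for finite $n\le d$, the field $F^n(x)=\mathbb E[f_{\le n}(S)\mid H_{\le n}=x]$ has a symmetric positive semidefinite distributional Jacobian;*

*(iii) $S$ is almost surely a function of $f(S)$.*

*Proof.* We have $\|f\|^2\le\langle g,Tg\rangle=C$. Let $(S,\tilde H)$ be any Gaussian coupling of width $d$, with conditional mean $\tilde g$. By Cauchy–Schwarz,
$$\sum_a\mathbb E[\tilde H_af_a(S)]=\langle\tilde g,Tg\rangle\le\sqrt{\mathcal A(\tilde H)\,C}\le C, \tag{13}$$
with equality for $\tilde H=H$.

Condition on the remaining coordinates $H_{>n}=y$. For almost every $y$, the conditional coupling of $H_{\le n}\sim\gamma$ with $f_{\le n}(S)$ maximizes the expected inner product. Otherwise, resampling $H_{\le n}$ from a measurable family of optimal plans [14, Corollary 5.22] would violate (13).

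By Brenier's theorem [14, Theorem 9.4], an optimal quadratic-cost plan from $\gamma$ is induced by the gradient of a convex function. So $f_{\le n}(S)=\nabla\varphi_y(H_{\le n})$ with $\varphi_y$ convex. As $n$ is arbitrary, this proves (i). Averaging over $y$ proves (ii).

For (iii), choose $\tilde H$ conditionally independent of $S$ given $f(S)$, with $(f(S),\tilde H)$ distributed as $(f(S),H)$. The left side of (13) still equals $C$, so $\mathcal A(\tilde H)=C$.

Let $|u|\le1$ satisfy $\mathbb E[u(S)\mid f(S)]=0$. Draw a sign $\sigma$ with $\mathbb E[\sigma\mid S,\tilde H]=u(S)$. Then $\mathbb E[\sigma\mid\tilde H]=0$, so $\sigma$ is uniform and independent of $\tilde H$. With an independent standard normal $G_0$, the vector $(\sigma|G_0|,\tilde H)$ is standard Gaussian. Its alignment is
$$C+\tfrac2\pi\langle u,Tu\rangle .$$
Hence $Tu=0$.

Multiples of such $u$ are dense in the orthogonal complement of the functions of $f(S)$. By self-adjointness, every function in the range of $T$ is a function of $f(S)$. Assumption (A2) gives (iii). ∎

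### B.4 Proof of Theorem 4.4(a)

Concatenate independent optimal one-factor encoders and pad with independent normal coordinates. This gives alignment $C$, which is maximal by (1). The same value is attained by any disentangled Gaussian encoder whose blocks attain their capacities.

Conversely, let $H$ be optimal. By (1), $\mathcal A_{\rm int}=0$. Since $\mathcal A_i\le C_i$, we get $\mathcal A_i=C_i$ for all $i$. Lemma B.1 therefore applies to every pair $(S_i,H)$.

Write $g_i=\mathbb E[H\mid S_i]$, $f_i=T_ig_i$, and $f_i(S_i)=F_i(H)$. The matrix
$$(M_i)_{ab}=\mathbb E[f_{i,a}(S_i)H_b]=\langle T_ig_{i,a},g_{i,b}\rangle$$
is symmetric and positive semidefinite, with trace $C_i$. Let $V_i$ be the closure of its range.

**Orthogonality.** We use the interpolation behind Hu's correlation inequality for convex functions [16]. Let $P_t$ be the Gaussian noise operator, which multiplies Hermite components of degree $k$ by $t^k$.

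For $i\ne j$, put $c_n(t)=\langle F_i^n,P_tF_j^n\rangle$. The fields are centered, so $c_n(0)=0$. For $0<t<1$, the Hermite expansion gives
$$t\,c_n'(t)=\int\operatorname{tr}\Bigl(\nabla P_{\sqrt t}F_i^n\,(\nabla P_{\sqrt t}F_j^n)^\top\Bigr)d\gamma .$$
Both Jacobians are symmetric and positive semidefinite, by Lemma B.1(ii). Hence $c_n'\ge0$ and $0\le c_n(t)\le c_n(1)$.

As $n\to d$, we have $F_i^n\to F_i$ in $L^2$. Since the factors are independent,
$$0\le\langle F_i,P_tF_j\rangle\le\mathbb E\langle f_i(S_i),f_j(S_j)\rangle=0 .$$
The coefficient of $t$ in this power series is $\operatorname{tr}(M_iM_j)$, so it vanishes. Both matrices are positive semidefinite, and therefore $V_i\perp V_j$.

**Recovery.** The block $H_{V_i}$, viewed as an encoder of $S_i$, has alignment $\operatorname{tr}(M_i|_{V_i})=C_i$. By Proposition 4.1, $S_i$ is a function of this block. Let $V_0$ be the orthogonal complement of $V_1\oplus\dots\oplus V_m$. Orthogonal blocks of a standard Gaussian are independent, so $H$ is disentangled. ∎

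### B.5 Proof of Theorem 4.4(b)

Put $c=\sqrt{2/\pi}$. For a uniform sign, $|\mathbb E[S_iH]|\le c$, with equality when $S_i$ is the sign of a coordinate of $H$. So $C_i=c^2\rho_i$. A disentangled encoder has an additive conditional mean, so its alignment is at most $c^2\theta$.

Define $f(s)=(\rho_1s_1,\rho_2s_2,\varepsilon s_1s_2)$. Couple $H\sim\mathcal N(0,I_3)$ with $S=\arg\max_s\langle H,f(s)\rangle$. Sign symmetries show that $S$ is uniform on $\{\pm1\}^2$.

Apply (3) to the rectangle $p_s=(\rho_1s_1,\rho_2s_2)$, with $w=0$ and $a_s=s_1s_2$. Each of the two edges in direction $i$ has weight $c/(8\rho_i)$. With $\eta=\varepsilon^2/(\rho_1\rho_2)$, we obtain
$$\langle g,f\rangle=c\theta\,(1+\eta/2)+o(\eta),\qquad \langle f,T^{-1}f\rangle=\theta+\eta .$$
By Cauchy–Schwarz,
$$\mathcal A\ge\frac{\langle g,f\rangle^2}{\langle f,T^{-1}f\rangle}=c^2\theta+c^2(\theta-1)\eta+o(\eta).$$
This exceeds $c^2\theta$ for small $\eta>0$. For $d>3$, pad with independent coordinates. ∎

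## C Proofs: Consequences

### C.1 Proof of Corollary 5.1

We have $d_i\le q_i-1$, so Theorem 4.4 applies. By Lemma B.1(iii), the vectors $p_{i,s}=f_i(s)$ are distinct. They lie in $V_i$, because $u^\top M_iu=0$ implies $T_i\langle u,g_i\rangle=0$.

By (13), $H$ is optimally coupled with $f_i(S_i)$. Duality (2) gives offsets for which $S_i$ attains the maximum. Ties have probability zero. ∎

### C.2 Proof of Corollary 5.2

For a standard Gaussian vector $H$ and any event $E$,
$$|\mathbb E[H\mathbf 1_E]|\le\gamma\bigl(\Phi^{-1}(\mathbb P(E))\bigr), \tag{14}$$
because in each direction a half-space maximizes the first moment among events of given probability.

Consider one factor and put $M(x)=\mathbb E[H\mathbf 1_{S>x}]$. It vanishes at both endpoints. Integrating by parts in each variable gives
$$\mathcal A=\iint\partial_x\partial_yt(x,y)\,\langle M(x),M(y)\rangle\,dx\,dy .$$
By (14) and strict positivity of the weight, this is maximal exactly when $M(x)=\gamma(\Phi^{-1}(F(x)))\,u$ for a fixed unit vector $u$.

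In that case $\mathbb E[\langle u,H\rangle\mid S]=\Phi^{-1}(F(S))$. This variable and $\langle u,H\rangle$ both have unit variance, so they are equal. Thus $d_i=1$, and Theorem 4.4 gives the first claim.

Now consider a reflected diffusion with generator $u''-U'u'$. Let $e_k$ be its normalized Neumann eigenfunctions, with eigenvalues $-\lambda_k$, where $0=\lambda_0<\lambda_1<\lambda_2<\cdots$. At lag $\tau$,
$$\partial_x\partial_yt=\sum_{k\ge1}e^{-\lambda_k\tau}e_k'(x)e_k'(y).$$
By Sturm–Liouville theory, $\lambda_k\asymp k^2$, the norms $\|e_k\|_{C^2}$ grow polynomially, and $e_1$ has exactly one zero, which is interior.

The equation $(e^{-U}e_1')'=-\lambda_1e^{-U}e_1$ shows that $e_1'$ has no interior zero and has simple zeros at the endpoints. Every $e_k'$ vanishes at the endpoints, so $|e_k'|\le b_k|e_1'|$ with $b_k$ growing polynomially. The first term of the series therefore dominates once
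$$\sum_{k\ge2}b_k^2e^{-(\lambda_k-\lambda_1)\tau}<1,$$
which holds for large $\tau$.

For Brownian motion on $[0,\pi]$, we have $e_k=\sqrt2\cos kx$ and can take $b_k=k^2$. The condition becomes $\sum_{k\ge2}k^4\rho^{k^2-1}<1$, which holds for $\rho\le1/3$. ∎

### C.3 Proof of Theorem 5.3

**Part (a).** Let $u$ be a vector-valued polynomial of one standard normal variable $X$. For any coupling of $X$ with $G$, inequality (14) gives
$$\mathbb E\langle G,u(X)\rangle=\int\langle\mathbb E[G\mathbf 1_{X>x}],u'(x)\rangle\,dx\le\mathbb E|u'(X)|\le\|u'\|_2 .$$
By Proposition 4.2, every polynomial $f$ therefore satisfies
$$\langle g,f\rangle\le\sum_i\|\partial_if\|_2. \tag{15}$$

Let $g_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis, and set $w_\alpha=|g_\alpha|^2$. Then $w_0=0$, $\sum_\alpha w_\alpha\le d$, and $\mathcal A=\sum_\alpha\rho^\alpha w_\alpha$.

Set $b_i=(\rho_i-\rho_d)_+$. For $\alpha\ne0$, set
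$$\beta_\alpha=\Bigl(\sum_{i:\alpha_i>0}\alpha_i/b_i\Bigr)^{-1},$$
with $\beta_\alpha=0$ if one of these $b_i$ vanishes.

Apply (15) to truncations of the series with coefficients $f_\alpha=\beta_\alpha g_\alpha$. These depend only on variables with $b_i>0$. For such variables, use $2\|\partial_if\|_2\le b_i+\|\partial_if\|_2^2/b_i$. Since $\sum_i\|\partial_if\|_2^2/b_i=\langle g,f\rangle$, we get
$$\sum_\alpha\beta_\alpha w_\alpha\le\sum_ib_i=\Lambda-d\rho_d .$$
Consequently,
$$\Lambda-\mathcal A\ge\rho_d\Bigl(d-\sum_\alpha w_\alpha\Bigr)+\sum_\alpha(\rho_d+\beta_\alpha-\rho^\alpha)\,w_\alpha. \tag{16}$$

In the last sum, the coefficient of the linear term $S_i$ is zero for $i\le d$, and at least $\rho_d-\rho_{d+1}$ for $i>d$.

Now let $|\alpha|=n\ge2$. Write $x=\rho_1$ and $\Delta=\frac12(\rho_d-x(2x-1)_+)$, and let $r$ be the smallest $\rho_i$ with $\alpha_i>0$. The coefficient of $w_\alpha$ is at least
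$$\rho_d+\frac{(r-\rho_d)_+}{n}-rx^{n-1}.$$
As a function of $r\in[0,x]$, this is smallest at $r=\rho_d$ or $r=x$.

- At $r=\rho_d$, it is at least $\rho_d(1-x)\ge\Delta$.
- At $r=x$, it equals $\frac{n-1}{n}(\rho_d-x\,k_n(x))$, where $k_n(x)=\frac{nx^{n-1}-1}{n-1}$. The function $k_n$ is convex, nonpositive on $[0,\frac12]$, and equal to $1$ at $1$. So $k_n(x)\le(2x-1)_+$, and the value is again at least $\Delta$.

Put $M=\mathbb E[HS_{\le d}^\top]$. Since $\kappa\le\rho_d$, inequality (16) gives $\Lambda-\mathcal A\ge\kappa(d-\|M\|_F^2)$. The singular values $\sigma_k$ of $M$ lie in $[0,1]$, so
$$\min_Q\mathbb E\|H-QS_{\le d}\|^2=2\sum_k(1-\sigma_k)\le2(d-\|M\|_F^2).$$
Each $QS_{\le d}$ has alignment $\Lambda$, which completes the proof of (a).

**Part (b).** The hypothesis forces $d\ge2$. Linear encoders have alignment at most $\Lambda$.

Write $(x,y)=(S_1,S_d)$. For $\chi\in C_c^\infty(\mathbb R^2)$, the field $v=(\delta_y\chi,-\delta_x\chi)$ satisfies $\operatorname{div}(\gamma v)=0$, so its flow preserves $\gamma$. Apply this flow for time $\varepsilon$ to those two coordinates of $S_{\le d}$. We get a Gaussian encoder $S_{\le d}+\xi$, with $\xi=\varepsilon v+O(\varepsilon^2)$ uniformly.

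Each coordinate has unit variance, so $2\mathbb E[S_i\xi_i]=-\mathbb E\xi_i^2$. Hence
$$\mathcal A-\Lambda=\sum_{i\in\{1,d\}}\langle\xi_i,(T-\rho_i)\xi_i\rangle .$$
Let $\chi$ run through cutoffs of the function $x$. Then $v\to(xy,1-x^2)$ in $L^2$, and the coefficient of $\varepsilon^2$ tends to
$$(\rho_1\rho_d-\rho_1)+2(\rho_1^2-\rho_d)=\rho_1(2\rho_1-1)-\rho_d(2-\rho_1)>0 .$$
A large cutoff and a small $\varepsilon$ give $\mathcal A>\Lambda$. ∎

### C.4 Proof of Corollary 5.4

The operator $T_i^*T_i$ describes two conditionally independent successors of one state. It satisfies (A1)–(A2) and has maximal correlation $\rho_i^2$.

Since $\mathbb E[H'\mid S,N]=Tg(S)$,
$$\inf_\pi\mathbb E\|H'-\pi(H)\|^2\ge d-\langle g,T^*Tg\rangle,$$
with equality whenever $S$ is a function of $H$. By Theorem 4.4, every maximizer of $\langle g,T^*Tg\rangle$ is disentangled, and so attains equality. The two problems therefore have the same optimizers. ∎

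### C.5 Proof of Theorem 5.5

Put $c=\mathbb E|G|/\sqrt d$ for $G\sim\mathcal N(0,I_d)$. The Gaussian Poincaré inequality gives $d(1-c^2)=\operatorname{Var}|G|\le1$. Since $d\ge2$, it follows that $c^{-2}\le1+2/d$. Also $C_i\le\rho_id_i$, so $C/d\le\Gamma$.

**Upper bounds.** Multiply a spherical embedding by an independent copy of $|G|/\sqrt d$. The result is Gaussian, and the conditional mean is multiplied by $c$. By (1) and the definition of $C_i$, every spherical encoder satisfies
$$\mathcal A+(1-\theta)\mathcal A_{\rm int}\le C+2\Gamma,\qquad \sum_i(\mathcal A_i-C_i)_+\le2\Gamma. \tag{17}$$

**A competitor.** Let $H$ be an optimal Gaussian encoder, and write $\hat H=\sqrt d\,H/|H|=cH+r$. Then $r_a=H_a\zeta(|H|^2)$ for a scalar function $\zeta$. By symmetry, $\mathbb E[r_aH_a]=0$ and $\mathbb Er_a^2=1-c^2\le1/d$.

Choose $H$ as the concatenation in Section B.4, so that $\dim V_i=d_i$, and fix a coordinate $a$ in $V_i$. Reweight the Gaussian law by $H_a^2$. Under this law $\zeta(|H|^2)$ has mean zero. Moreover, $|H_{V_i}|^2$ and $|H|^2$ are distributed as partial sums of $d_i+2$ and $d+2$ independent $\chi_1^2$ variables.

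The squared maximal correlation between partial sums of $k\le n$ i.i.d. variables is at most $k/n$ [17]. Summing over $a$,
$$\bigl\|\mathbb E[r_{V_i}\mid H_{V_i}]\bigr\|_2^2\le\frac{d_i(d_i+2)}{d(d+2)}\le\frac{3d_i^2}{d^2}.$$
Since $S_i$ is a function of $H_{V_i}$, we get $\mathbb E[\hat H_{V_i}\mid S_i]=c\,g_i+e_i$ with $\|e_i\|_2\le\sqrt3\,d_i/d$. Hence
$$\mathcal A_i(\hat H)\ge c^2C_i-2\sqrt{\rho_iC_i}\,\|e_i\|_2\ge C_i-\frac{5\rho_id_i^{3/2}}{d}.$$

**Conclusion.** Every optimal spherical encoder therefore has $\mathcal A\ge C-5\Gamma$. By (17), $(1-\theta)\mathcal A_{\rm int}\le7\Gamma$. Finally,
$$\sum_i|C_i-\mathcal A_i|=C-\mathcal A+\mathcal A_{\rm int}+2\sum_i(\mathcal A_i-C_i)_+\le9\Gamma+\mathcal A_{\rm int}\le\frac{16\,\Gamma}{1-\theta}.\qquad∎$$
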